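\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{\bf A Short Proof of Input-to-State Type Stability for a Simplified Fluid-Particle System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a point mass in a viscous Burgers fluid on a bounded interval, driven by a spring of stiffness $K\geq0$ and by an input in $L^2(0,\infty)$. We give a short, self-contained proof of Z.~Xu's input-to-state type estimate, in which the energy is bounded by a decaying term plus a multiple of the squared $L^2$ norm of the input. For $K>0$, a single differential inequality yields both the uniform distance of the particle from the walls and the decay. In this case the input need not belong to $L^1$, and the decay rate depends on the initial data but not on the input. The Lyapunov functional is the energy plus a convex function of the sum of a weighted momentum and a logarithmic position coordinate.
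\end{abstract}

\tableofcontents

\section{Introduction}

Input-to-state stability (ISS) asks that the state of a control system be bounded by a decaying function of the initial state plus a function of the size of the input. The notion is due to Sontag \cite{sontag}, and its characterization by Lyapunov functions to Sontag and Wang \cite{sw}. For the infinite-dimensional theory we refer to Jacob, Nabiullin, Partington and Schwenninger \cite{jnps} and to the survey of Mironchenko and Prieur \cite{mp}. A free boundary problem of Stefan type was treated by Koga, Karafyllis and Krstic \cite{kkk}.

This paper concerns the fluid-particle model of V\'azquez and Zuazua \cite{vz1,vz2}. Its boundary controllability was studied by Doubova and Fern\'andez-Cara \cite{df} and by Liu, Takahashi and Tucsnak \cite{ltt}. Controls acting on the particle were considered by C\^indea, Micu, Roven\c{t}a and Tucsnak \cite{cmrt} and by Ramaswamy, Roy and Takahashi \cite{rrt}. Tucsnak and Xu \cite{tx} proved that a spring attached to the particle stabilizes the system exponentially for arbitrary initial data. Xu \cite{xu} then added an external input and obtained an estimate of ISS type. Our purpose is to give a simpler proof of that estimate.

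Given a stiffness $K\geq0$ and a target $h_1\in(-1,1)$, the system reads
\begin{align}
&\dot v+vv_y-v_{yy}=0 && t>0,\quad y\in(-1,1)\setminus\{h(t)\},\label{sys1}\\
&v(t,\pm1)=0,\qquad \dot h(t)=v(t,h(t)) && t>0,\\
&\ddot h(t)=[v_y](t,h(t))+K(h_1-h(t))+u(t) && t>0,\\
&v(0,\cdot)=v_0,\quad h(0)=h_0,\quad \dot h(0)=g_0. &&\label{sys4}
\end{align}
Here $v$ is the fluid velocity, $h$ is the position of the particle, $u$ is the input, and $[v_y]$ is the right limit of $v_y$ minus its left limit. We write $\|\cdot\|$ for the norm of $L^2(-1,1)$, and integrals without limits are taken over $(-1,1)$. We set $g=\dot h$ and
\[
f=K(h_1-h)+u,\qquad E=\|v\|^2+g^2+K(h-h_1)^2,\qquad D=\|v_y\|^2 .
\]
We use the solutions of \cite{cmrt,tx}, in the following equivalent form (see Remark~\ref{rem:def}).

\begin{definition}\label{def:sol}
A finite energy solution of \eqref{sys1}--\eqref{sys4} on $[0,T]$ is a triple $(v,g,h)$ with
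\[
v\in C([0,T];L^2(-1,1))\cap L^2(0,T;H^1_0(-1,1)),\qquad h\in C^1([0,T];(-1,1)),\qquad g=\dot h,
\]
which takes the initial values \eqref{sys4}, satisfies $g(t)=v(t,h(t))$ almost everywhere, and satisfies
\begin{multline}\label{weak}
\Big[\int v\psi\dd y+gl\Big]_0^t-\int_0^t\Big(\int v\dot\psi\dd y+g\dot l\Big)\dd\sigma\\
+\int_0^t\!\!\int\Big(v_y-\frac{v^2}2\Big)\psi_y\dd y\dd\sigma=\int_0^t fl\dd\sigma\qquad(t\in[0,T])
\end{multline}
for all $\psi\in H^1(0,T;L^2(-1,1))\cap L^2(0,T;H^1_0(-1,1))$ and $l\in H^1(0,T)$ with $l(t)=\psi(t,h(t))$. The solution is global if this holds for every $T>0$.
\end{definition}

The three theorems below correspond to those with the same numbers in \cite{xu}. The first gives well-posedness.

\begin{theorem}\label{th:global}
Let $K\geq0$, $h_0,h_1\in(-1,1)$, $v_0\in L^2(-1,1)$, $g_0\in\R$ and $u\in L^2(0,\infty)$. Then \eqref{sys1}--\eqref{sys4} has a unique global finite energy solution, and
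\begin{equation}\label{energy}
E(t)+2\int_0^tD\dd\sigma=E(0)+2\int_0^t ug\dd\sigma\qquad(t\geq0).
\end{equation}
\end{theorem}

The second keeps the particle away from the walls.

\begin{theorem}\label{th:bound}
In the setting of Theorem~\ref{th:global}, suppose that $K>0$, or that $K=0$ and $u\in L^1(0,\infty)$. Then there is $\alpha>0$ such that
\[
|h(t)|\leq1-\alpha\qquad(t\geq0).
\]
The number $\alpha$ depends only on $K$, $h_0$, $h_1$, $E(0)$, $\|u\|_{L^2(0,\infty)}$ and, when $K=0$, on $\|u\|_{L^1(0,\infty)}$.
\end{theorem}

The third is the main stability result.

\begin{theorem}\label{th:main}
In the setting of Theorem~\ref{th:global}, the following estimates hold.
\begin{itemize}
\item If $K=0$, then
\begin{equation}\label{main0}
E(t)\leq e^{-2t/3}E(0)+\frac12\|u\|^2_{L^2(0,t)}\qquad(t\geq0).
\end{equation}
\item If $K>0$, there is $\eta>0$, depending only on $K$, $h_0$, $h_1$ and $E(0)$, such that
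\begin{equation}\label{main1}
E(t)\leq 2e^{-\eta t}E(0)+\|u\|^2_{L^2(0,t)}\qquad(t\geq0).
\end{equation}
\end{itemize}
\end{theorem}

In \cite[Theorem 1.4]{xu} the input belongs to $L^1\cap L^2$, the constants are larger, and $\eta$ may depend on both norms of $u$. The independence of $\eta$ from $u$ removes a limitation pointed out there. For $K>0$ we also obtain ISS in the usual sense, provided that the position is measured in a logarithmic coordinate (Proposition~\ref{prop:iss}).

Two misprints in \cite{xu} should be mentioned. The last factor $2$ in \eqref{energy} is missing there. Moreover, the input terms in \cite[Theorem 1.4]{xu} are printed as $16\|u\|_{L^2}$ and $\frac32\|u\|_{L^2}$, although the proof ends with squared norms. Theorem~\ref{th:main} implies the squared version for all inputs, and the printed version when $\|u\|_{L^2}\leq\frac32$. The printed version is false for large inputs (Remark~\ref{rem:square}).

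We now describe the method. As in \cite{tx,xu}, we test the equation with a hat function centered at the particle, a device which those papers take from Hesla \cite{hesla}. This gives an equation for a weighted momentum $P$. The earlier proofs then perturb the energy by a multiple of $(h-h_1)P$. The derivative of this term is singular at the walls, so the uniform bound on $h$ must be established first, by a separate argument. This is an invariance argument in \cite{tx}, and a case analysis of the crossings of $h_1$ in \cite{xu}, where $u\in L^1$ is used.

We work instead with
\[
z=P+\ln\frac{1+h}{1-h},\qquad V=E+\varepsilon\Phi(z),\qquad \Phi'(z)=\tanh\frac z2-h_1 .
\]
The derivative of $z$ has no singular term, and $\Phi'$ is bounded. For $K>0$ this leads to $\dot V\leq-cV/(1+V)+u^2$, with no prior information on the distance to the walls. Both the uniform bound and the decay are read off from this inequality.

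The ingredients of $V$ have precedents. In the variable $\tanh(z/2)$, the function $\Phi$ is a relative entropy, and it is a recentered logarithmic barrier of the kind used in constrained control; see Wills and Heath \cite{wh}. The variable $z$ is analogous to the effective velocity of viscous compressible flow, which Karafyllis and Krstic \cite{kk} use in a Lyapunov functional for a piston problem.

Section~\ref{sec:back} recalls the definition of ISS and a scalar comparison lemma. The theorems are proved in Sections~\ref{sec:global}--\ref{sec:main}. The standard local existence theory, for which \cite{xu} refers to \cite{cmrt}, is proved in the Appendix, so that no result on fluid-particle systems is assumed.

\section{Background on Input-to-State Stability}\label{sec:back}

We follow the terminology of \cite{mp}. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A continuous function $\beta\geq0$ on $[0,\infty)^2$ is of class $\mathcal{KL}$ if $\beta(0,t)=0$, $\beta(r,t)$ is strictly increasing in $r$, and $\beta(r,t)$ decreases strictly to $0$ as $t\to\infty$ for each $r>0$.

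\begin{definition}
A system whose trajectories $\mathbf x(t)$ are global and lie in a normed space $X$ is ISS with respect to $L^2$ inputs if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that every trajectory satisfies
\[
\|\mathbf x(t)\|_X\leq\beta(\|\mathbf x(0)\|_X,t)+\gamma(\|u\|_{L^2(0,\infty)})\qquad(t\geq0).
\]
\end{definition}

The next lemma is an elementary instance of the comparison principles used for integral ISS; see Angeli, Sontag and Wang \cite{asw}.

\begin{lemma}\label{lem:comp}
Let $c>0$ and $u\in L^2(0,\infty)$. If $V\geq0$ is locally absolutely continuous on $[0,\infty)$ and $\dot V\leq-cV/(1+V)+u^2$ almost everywhere, then
\begin{equation}\label{comp}
V(t)\leq V(0)\exp\Big(-\frac{ct}{1+V(0)}\Big)+\|u\|^2_{L^2(0,t)}\qquad(t\geq0).
\end{equation}
\end{lemma}

\begin{proof}
Put $W(t)=V(t)-\|u\|^2_{L^2(0,t)}$. Then $\dot W\leq-cV/(1+V)\leq0$, so $W\leq V(0)$. Where $W>0$ we have $V/(1+V)\geq W/(1+W)\geq W/(1+V(0))$. Hence $\dot W\leq-cW/(1+V(0))$, and this is also true where $W\leq0$. Integration gives \eqref{comp}.
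\end{proof}

\section{Proof of Theorem \ref{th:global}}\label{sec:global}

We start from the local theory, which is proved in the Appendix.

\begin{proposition}\label{prop:local}
Let $K\geq0$, $h_1\in(-1,1)$, $\delta\in(0,1)$ and $\kappa>0$. There is $T>0$ such that a finite energy solution exists on $[0,T]$ whenever
\[
|h_0|\leq1-\delta,\qquad\|v_0\|+|g_0|+\|u\|_{L^2(0,\infty)}\leq\kappa.
\]
On any time interval, a finite energy solution is determined by its data and satisfies \eqref{energy}.
\end{proposition}

Given a solution, let $\varphi(t,\cdot)$ be the function which vanishes at $\pm1$, equals $1$ at $h(t)$, and is affine on each side of $h(t)$. Define
\[
P=\int v\varphi\dd y+g,\qquad q(h)=\ln\frac{1+h}{1-h},\qquad z=P+q(h).
\]
Since $\|\varphi\|^2=\frac23$, at every time we have
\begin{equation}\label{PE}
P^2\leq2(\|v\|^2+g^2)\leq2E.
\end{equation}
The following lemma contains all the further information that we need from the equation. The identity for $z$ is that of \cite[(3.11)]{xu}, and for $u=0$ that of \cite[(2.10)]{tx}.

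\begin{lemma}\label{lem:bal}
Along a finite energy solution, $E$ and $z$ are absolutely continuous and, almost everywhere,
\begin{gather}
\dot E\leq-D+\tfrac12u^2,\qquad \dot z=K(h_1-h)+u+R,\label{bal}\\
\|v\|^2+g^2\leq\tfrac32D,\qquad P^2\leq2D,\qquad|R|\leq D,\label{byD}
\end{gather}
where $R=\int\big(\frac12v^2-gv\varphi\big)\varphi_y\dd y$.
\end{lemma}

\begin{proof}
As $v$ vanishes at both walls, $2\|v\|_\infty\leq\int|v_y|\dd y\leq\sqrt{2D}$. Therefore
\[
g^2\leq\|v\|_\infty^2\leq D/2.
\]
This gives \eqref{byD}, because $\int\varphi\dd y=1$, $\int|\varphi_y|\dd y=2$ and $\int\varphi|\varphi_y|\dd y=1$ imply $|P|\leq2\|v\|_\infty$ and $|R|\leq2\|v\|_\infty^2$. It also gives $2ug\leq D+\frac12u^2$, so the inequality for $E$ follows from \eqref{energy}.

The slopes of $\varphi$ are $1/(1+h)$ and $-1/(1-h)$. Hence
\[
\dot\varphi=-g\varphi\varphi_y,\qquad\int v_y\varphi_y\dd y=\frac g{1+h}+\frac g{1-h}=\frac{\rm d}{{\rm d}t}q(h).
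\]
Thus $(\psi,l)=(\varphi,1)$ is admissible in \eqref{weak}, and \eqref{weak} becomes $z(t)-z(0)=\int_0^t(f+R)\dd\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:global}]
Let $[0,\tau)$ be the maximal interval of existence, and put $E_*=E(0)+\frac12\|u\|^2_{L^2(0,\infty)}$. Integrating \eqref{bal} and using \eqref{PE} and \eqref{byD}, we find for $t<\tau$ that $E(t)+\int_0^tD\dd\sigma\leq E_*$ and
\begin{equation}\label{qbound}
|q(h(t))-q(h_0)|\leq2\sqrt{2E_*}+E_*+2Kt+\|u\|_{L^1(0,t)}.
\end{equation}
If $\tau$ were finite, $E$ would be bounded and $h$ would stay in a compact subset of $(-1,1)$. Proposition~\ref{prop:local}, applied at a time close to $\tau$, would then extend the solution beyond $\tau$. So $\tau=\infty$. Uniqueness and \eqref{energy} are part of that proposition.
\end{proof}

\section{Proof of Theorem \ref{th:bound}}\label{sec:bound}

The inverse of $q$ is $s\mapsto\tanh(s/2)$. Put $z_1=q(h_1)$ and
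\[
\Phi(s)=\int_{z_1}^s\Big(\tanh\frac r2-h_1\Big)\dd r\qquad(s\in\R).
\]
We have $|\Phi'|\leq2$ and $0<\Phi''\leq\frac12$. Hence $0<\Phi(s)\leq\frac14(s-z_1)^2$ for $s\neq z_1$, and $\Phi(s)\to\infty$ as $|s|\to\infty$. Moreover, there is $m=m(h_1)>0$ such that
\begin{equation}\label{coercive}
(\Phi')^2\geq m\,\frac{\Phi}{1+\Phi}\qquad\text{on }\R.
\end{equation}
Indeed, $(\Phi')^2(1+\Phi)/\Phi$ is continuous and positive away from $z_1$, and it has the positive limits $1-h_1^2$ at $z_1$ and $(1\mp h_1)^2$ at $\pm\infty$.

For $K>0$ we define
\[
V=E+\varepsilon\Phi(z),\qquad\varepsilon=\frac K{(2+K)^2}.
\]
This choice ensures that
\begin{equation}\label{eps}
\varepsilon\leq\frac18,\qquad\frac\varepsilon K\leq\frac14,\qquad\varepsilon\Big(2+\frac K4\Big)\leq\frac12 .
\end{equation}

\begin{proposition}\label{prop:lyap}
Let $K>0$. There is $c=c(K,h_1)>0$ such that every global finite energy solution satisfies
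\begin{equation}\label{lyap}
\dot V\leq-c\,\frac V{1+V}+u^2\qquad\text{almost everywhere}.
\end{equation}
Moreover, $V(0)\leq ME(0)$, where $M=2/d^2$ and $d=\min\{1-h_0^2,1-h_1^2\}$.
\end{proposition}

\begin{proof}
Put $a=\Phi'(z)$ and $b=h-h_1=\Phi'(z-P)$. Since $\Phi'$ is $\frac12$-Lipschitz, $(a-b)^2\leq P^2/4\leq D/2$. By Lemma~\ref{lem:bal} and $|a|\leq2$,
\begin{align*}
\frac{\rm d}{{\rm d}t}\Phi(z)&=-Kab+au+aR\\
&\leq\frac K2\big((a-b)^2-a^2-b^2\big)+\Big(\frac K4a^2+\frac{u^2}K\Big)+2D\\
&\leq-\frac K4a^2-\frac K2b^2+\Big(2+\frac K4\Big)D+\frac{u^2}K.
\end{align*}
Multiply by $\varepsilon$ and add $\dot E\leq-D+\frac12u^2$. Using \eqref{eps} and then \eqref{byD}, we get
\[
\dot V\leq-\frac12D-\frac{\varepsilon K}2b^2-\frac{\varepsilon K}4a^2+u^2\leq-\frac\varepsilon2E-\frac{\varepsilon K}4a^2+u^2 .
\]
By \eqref{coercive} and $\varepsilon\leq1$, we have $a^2\geq m\,\varepsilon\Phi(z)/(1+V)$. This proves \eqref{lyap} with $c=\frac\varepsilon4\min\{2,Km\}$.

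For the last assertion, note that $q'\leq2/d$ between $h_0$ and $h_1$. With \eqref{PE} and \eqref{eps}, this gives
\[
\varepsilon\Phi(z(0))\leq\frac\varepsilon2\Big(\big(q(h_0)-q(h_1)\big)^2+P(0)^2\Big)\leq\Big(\frac{2\varepsilon}{Kd^2}+\varepsilon\Big)E(0)\leq\frac{E(0)}{d^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bound}]
It suffices to bound $q(h)$. For $K=0$ this is \eqref{qbound}. For $K>0$, Proposition~\ref{prop:lyap} gives $V\leq ME(0)+\|u\|^2_{L^2(0,\infty)}$. This bounds $z$, because $\Phi$ tends to infinity at $\pm\infty$, and it bounds $P$, by \eqref{PE}. Hence it bounds $q(h)=z-P$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $K=0$, Lemma~\ref{lem:bal} gives $\dot E\leq-\frac23E+\frac12u^2$, and \eqref{main0} follows by integration.

Let $K>0$ and $\lambda=c/(1+ME(0))$. We have two bounds for $E(t)$. One comes from $\dot E\leq\frac12u^2$. The other comes from $E\leq V$, Proposition~\ref{prop:lyap} and Lemma~\ref{lem:comp}. Together they give
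\[
E(t)\leq\min\{1,Me^{-\lambda t}\}\,E(0)+\|u\|^2_{L^2(0,t)}.
\]
Since $M\geq2$, the number $\nu=\ln2/\ln M$ lies in $(0,1]$. Therefore
\[
\min\{1,Me^{-\lambda t}\}\leq(Me^{-\lambda t})^\nu=2e^{-\nu\lambda t},
\]
and \eqref{main1} holds with $\eta=\nu\lambda$.
\end{proof}

The rest of this section is not needed for the three theorems. We first show that \eqref{lyap} also yields ISS in the sense of Section~\ref{sec:back}.

\begin{proposition}\label{prop:iss}
Let $K>0$. In the variables $\mathbf x=(v,g,q(h)-q(h_1))\in X=L^2(-1,1)\times\R^2$, system \eqref{sys1}--\eqref{sys4} is ISS with respect to $L^2$ inputs.
\end{proposition}

\begin{proof}
The function $\Phi(s)$ is comparable to $(s-z_1)^2$ near $z_1$ and to $|s-z_1|$ at infinity. Also $z-z_1=q(h)-q(h_1)+P$ and $|h-h_1|\leq\frac12|q(h)-q(h_1)|$. By \eqref{PE}, there is therefore $C=C(K,h_1)$ such that
\[
V\leq C\|\mathbf x\|_X^2,\qquad\|\mathbf x\|_X\leq\omega(V),\qquad\text{where }\omega(s)=C(\sqrt s+s).
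\]
Since $\omega$ is increasing and subadditive, \eqref{comp} gives the claim with $\beta(r,t)=\omega\big(Cr^2e^{-ct/(1+Cr^2)}\big)$ and $\gamma(r)=\omega(r^2)$.
\end{proof}

\begin{remark}
The rate in \eqref{main1} cannot be independent of $h_0$. Take $u=0$, $v_0=0$ and $g_0=0$, so that $E_*\leq4K$. For fixed $t$, \eqref{qbound} shows that $h(t)\to1$ as $h_0\to1$, and then $\liminf E(t)/E(0)\geq1$.
\end{remark}

\begin{remark}\label{rem:square}
The square on the norm of $u$ cannot be omitted, whatever the constants and for any $K\geq0$. Take $v_0=0$ and $g_0=h_0=h_1=0$. Let $u=n^7$ on $[0,n^{-4}]$ and $u=0$ afterwards, so that $\|u\|_{L^2}=n^5$ and $\int_0^\infty u\dd t=n^3$. Suppose that $E\leq C\|u\|_{L^2}$ with $C$ independent of $n$.

On $[0,n^{-4}]$ we then have $g=O(n^{5/2})$, so $|h|\leq\frac12$ for large $n$. Thus $|\varphi_y|\leq2$, and the formula for $R$ gives $|R|\leq2E=O(n^5)$. By \eqref{bal}, $z(n^{-4})=n^3+O(n)$. On the other hand, \eqref{PE} gives $|z|\leq\sqrt{2E}+\ln3=O(n^{5/2})$, a contradiction.
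\end{remark}

\section{Appendix}

We prove Proposition~\ref{prop:local} by the usual method, a change of variables followed by a contraction argument (compare \cite[Sections 2--4]{cmrt}).

Let $\cH=L^2(-1,1)\times\R$. Let $\cV=H_0^1(-1,1)$, with norm $\|\chi_x\|$, be densely embedded in $\cH$ by $\chi\mapsto(\chi,\chi(h_0))$. We equip
\[
\mathcal X_T=C([0,T];\cH)\cap L^2(0,T;\cV)
\]
with the larger of the two norms. We use the following classical facts; see Lions and Magenes \cite[Chapters 1 and 3]{lm}. The space $\mathcal W_T=L^2(0,T;\cV)\cap H^1(0,T;\cV')$ embeds continuously in $\mathcal X_T$, and $C^1([0,T];\cV)$ is dense in $\mathcal W_T$. For $\bw_0\in\cH$ and $F\in L^2(0,T;\cV')$, the problem
\begin{equation}\label{linear}
\langle\dot\bw,\chi\rangle+(\bw,\chi)_{\cV}=\langle F,\chi\rangle\quad(\chi\in\cV),\qquad\bw(0)=\bw_0,
\end{equation}
has a unique solution in $\mathcal W_T$. Testing with $\bw$ gives
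\begin{equation}\label{linest}
\|\bw\|_{\mathcal X_T}\leq\|\bw_0\|_{\cH}+\|F\|_{L^2(0,T;\cV')}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:local}]
\textbf{Step 1. Change of variables.} Fix $\theta\in C_c^\infty(-1,1)$ equal to $1$ near $[-1+\delta,1-\delta]$, and set
\[
Y(t,x)=x+(h(t)-h_0)\theta(x),\qquad J=Y_x=1+(h(t)-h_0)\theta'(x).
\]
As long as $|h-h_0|\,\|\theta'\|_\infty\leq\frac12$, the map $Y(t,\cdot)$ is a diffeomorphism of $[-1,1]$, with $Y(t,h_0)=h(t)$ and $J(t,h_0)=1$. Put
\[
w=v\circ Y,\qquad\bw=(w,g),\qquad\xi=\psi\circ Y,\qquad\chi=J\xi.
\]
Since $h$ is $C^1$, the conditions on $(v,g)$ in Definition~\ref{def:sol} correspond to $\bw\in\mathcal X_T$. The test pairs $(\psi,l)$ correspond bijectively to the functions $\chi\in H^1(0,T;\cH)\cap L^2(0,T;\cV)$. Moreover,
\begin{gather*}
\int v\psi\dd y=\int w\chi\dd x,\qquad\int v\dot\psi\dd y=\int w\big(\dot\chi-g(\theta\xi)_x\big)\dd x,\\
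\int\Big(v_y-\frac{v^2}2\Big)\psi_y\dd y=\int\Big(\frac{w_x}J-\frac{w^2}2\Big)\xi_x\dd x .
\end{gather*}
Hence the problem is equivalent to \eqref{linear} with $\bw_0=(v_0,g_0)$ and $F=N(\bw)$, where $h=h_0+\int_0^tg\dd\sigma$, $\xi=\chi/J$ and
\begin{equation}\label{N}
\langle N(\bw),\chi\rangle=\int\Big\{w_x\Big(\chi_x-\frac{\xi_x}J\Big)+\frac{w^2}2\xi_x-gw(\theta\xi)_x\Big\}\dd x+f\chi(h_0).
\end{equation}
Indeed, $N(\bw)\in L^2(0,T;\cV')$ by Step 2. Test functions with compact support in time then give \eqref{linear}, and the converse is an integration by parts in time.

\medskip
\textbf{Step 2. Contraction.} Let $\bw$ and $\tilde\bw$ lie in the ball of radius $\rho$ of $\mathcal X_T$, where $T\leq1$ and $T\rho\|\theta'\|_\infty\leq\frac12$. Put $r=\|\bw-\tilde\bw\|_{\mathcal X_T}$, and let $C$ denote constants depending only on $\delta$, $\rho$ and $K$. We have $|h-h_0|\leq T\rho$ and $|h-\tilde h|\leq Tr$. Therefore, at each time,
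\[
\|J^{-1}-1\|_{C^1[-1,1]}\leq CT,\qquad\|J^{-1}-\tilde J^{-1}\|_{C^1[-1,1]}\leq CTr.
\]
The inequality $\|w\|_\infty^2\leq\|w\|\,\|w_x\|$ gives $\|w\|_{L^2(0,T;L^\infty)}\leq T^{1/4}\rho$. In the norm of $L^2(0,T;L^2(-1,1))$, it follows that $w^2-\tilde w^2$ is at most $2T^{1/4}\rho r$, while $gw-\tilde g\tilde w$ is at most $2T^{1/2}\rho r$. The four terms in \eqref{N} thus have Lipschitz constants at most $CT$, $CT^{1/4}$, $CT^{1/2}$ and $CT$, respectively. Consequently,
\begin{equation}\label{lip}
\|N(\bw)-N(\tilde\bw)\|_{L^2(0,T;\cV')}\leq CT^{1/4}r.
\end{equation}
We also have $\|N(0)\|_{L^2(0,T;\cV')}\leq\|u\|_{L^2(0,\infty)}+2K$.

Take $\rho=\kappa+2K+1$, and take $T$ so small that also $CT^{1/4}\leq1/(2\rho)$ in \eqref{lip}. By \eqref{linest}, the map sending $\bw$ to the solution of \eqref{linear} with $F=N(\bw)$ is a contraction of the ball into itself. This proves existence.

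Any two solutions with the same data lie in a common ball, so \eqref{linest} and \eqref{lip} show that they agree for a short time. Restarting at the end of the largest interval on which they agree proves uniqueness.

\medskip
\textbf{Step 3. Energy equality.} It suffices to work on a short interval, where Step 1 applies. Since $J(t,h_0)=1$ and $\dot J=g\theta'$, density of smooth functions in $\mathcal W_T$ gives
\[
\frac{\rm d}{{\rm d}t}\Big(\int Jw^2\dd x+g^2\Big)=2\langle\dot\bw,Jw\rangle+g\int\theta'w^2\dd x.
\]
Taking $\chi=Jw$, that is $\xi=w$, in \eqref{linear} and \eqref{N}, we find
\[
\langle\dot\bw,Jw\rangle=-\int\frac{w_x^2}J\dd x-\frac g2\int\theta'w^2\dd x+fg.
\]
Hence $\frac{\rm d}{{\rm d}t}(\|v\|^2+g^2)=-2D+2fg$, which integrates to \eqref{energy}.
\end{proof}

\begin{remark}\label{rem:def}
In \cite{cmrt,tx} one only requires $h\in H^1$, $g\in L^2$ and $|h|<1$ almost everywhere (the spaces for $g$ and $h$ are interchanged in \cite{xu}). This gives the same solutions. Before a first contact time, the pair $(\varphi,1)$, cut off in time, is still admissible, and \eqref{weak} shows that $g$ is continuous. By Steps 1 and 2, the solution coincides up to that time with the one in Theorem~\ref{th:global}. Hence no contact occurs.
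\end{remark}

\end{document}
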